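# On a short proof of the Fourier to Haar theorem in compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Roman, Bastounis, Adcock and Hansen states that a fixed one-dimensional signal whose Haar coefficients are nearly sparse in levels can be recovered stably from noisy multilevel Fourier samples, with no logarithmic cost in the fully sampled first level. Its proof rests on a general recovery theorem that requires concentration estimates for random matrices and random vectors. We ask: *Is concentration of scalar sums enough?* We show that it is. Applying the golfing scheme to an orthogonal basis of sign vectors lets Parseval's identity replace the matrix and vector estimates. The resulting proof is self-contained apart from one use of the classical Bernstein inequality, and it gives a slightly better noise term. When several wavelet scales are merged into one subsampled level, our sampling condition grows with the number of merged scales. An example shows that such growth is unavoidable.

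## 1 Introduction

In compressed sensing (CS) [6, 9] one observes $y=Ax+e$, where $x\in\mathbb C^N$, $A\in\mathbb C^{m\times N}$ and $\|e\|_2\le\delta$, and estimates $x$ by solving

$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{s.t.}\quad\|Az-y\|_2\le\delta. \tag{1.1}$$

A basic model for imaging takes $x$ to be the Haar coefficients of a signal and $Ax$ to be a selection of its Fourier coefficients. For this model, Roman, Bastounis, Adcock and Hansen [13, Theorem 3.2] give a sufficient number of samples for each frequency band, in terms of the sparsities of $x$ at the various scales.

Their proof checks the hypotheses of an abstract theorem of Adcock, Hansen, Poon and Roman [2], using calculations from [3]. The difficulty lies in that abstract theorem, which needs both a dual certificate and control of the columns of $A$ on the significant support of $x$. This suggests two questions:

(1) *Can certificates alone control the error, with no separate estimate for those columns?*

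(2) *Can the full theorem, with noise, inexact sparsity and prescribed sample sizes, be derived from one scalar inequality?*

Both answers are yes. Section 2 addresses (1) and compares the argument with earlier ones. Section 3 states the recovery theorem, and Section 4 contains all proofs.

Throughout, $\log$ is the natural logarithm, $\langle u,v\rangle=\sum_i u_i\overline{v_i}$, and $x_S$ is the vector that agrees with $x$ on $S$ and vanishes elsewhere.

## 2 Towards a shorter proof: A basis of sign vectors

### 2.1 The *single certificate* argument

Let $S$ index the significant entries of $x$, and let $\tilde A$ be $A$ with suitably rescaled rows. The established route to recovery of a fixed vector [2, 4, 5, 7] is an inexact duality lemma; see [9, Theorem 4.33] or [7, Lemma 6.1]. It requires:

(i) a bound on the inverse of the Gram matrix $\tilde A_S^*\tilde A_S$ of the columns indexed by $S$;

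(ii) a bound on $\max_{i\notin S}\|\tilde A_S^*\tilde Ae_i\|_2$;

(iii) a certificate, that is, a combination of the rows of $A$ with controlled coefficients that is close to $\operatorname{sgn}(x)$ on $S$ and small off $S$.

Items (i) and (ii) come from matrix and vector concentration respectively. Item (iii) comes from the golfing scheme of Gross [10], often with an adaptive rule for discarding unsuccessful batches of samples.

The simplest treatment of the Fourier to Haar problem with arbitrary signs that we know is due to Boyer, Bigot and Weiss [4, Theorem 3.3 and Corollary 4.4]. It concerns exactly sparse vectors, noiseless data and independently drawn rows, and it still goes through (i)–(iii). Chun and Adcock [7] handle noise by the same route. Other approaches assume random signs [1], or prove uniform recovery at the price of further logarithmic factors [12].

### 2.2 The *sign basis* argument

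We dispense with (i) and (ii). Golfing works for any fixed sign vector, so by a union bound it works for $|S|$ of them at once. We choose them to be orthogonal.

**Definition 2.1** (Sign basis). *Let $x\in\mathbb C^N$ and $S=\{i_0,\dots,i_{s-1}\}$. Write $x_{i_\mu}=|x_{i_\mu}|\zeta_\mu$ with $|\zeta_\mu|=1$. The associated sign basis $\mathcal V=\{v_0,\dots,v_{s-1}\}$ consists of the vectors supported on $S$ with*

$$(v_\nu)_{i_\mu}=\zeta_\mu\,\mathrm e^{2\pi\mathrm i\mu\nu/s},\qquad 0\le\mu,\nu<s.$$

**Lemma 2.2** (Recovery from a sign basis). *Let $\|z\|_1\le\|x\|_1$ and $h=z-x$. Suppose that, for some $\eta\ge0$,*

$$|\langle h,v\rangle|\le\tfrac12\|h_S\|_2+\tfrac13\|h_{S^c}\|_1+\eta\qquad\text{for all }v\in\mathcal V. \tag{2.1}$$

*Then $\|h\|_2\le10\|x_{S^c}\|_1+12\eta$.*

**Remark 2.3 (What is borrowed)** Golfing is due to Gross [10]. Candès and Plan [5] adapted it to sparse vectors and used larger early batches, as we do. Measuring its progress in the $\ell^\infty$ norm is taken from [2, 4], and Lemma 4.1 below is a version of the scalar estimates there. The Fourier to Haar calculation is a condensed form of the one in [3]; see also [11]. The passage from Bernoulli sampling to fixed sample sizes adapts an argument of Candès, Romberg and Tao [6]. Auxiliary certificates have also been used to bound individual coefficients in super-resolution [8].

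What we have not seen elsewhere is the use of an orthogonal sign basis to eliminate (i) and (ii). Everything we need from the works just listed is proved in Section 4.

## 3 Does scalar concentration suffice for multilevel sampling?

Let $N=2^n$. The Haar basis of $\mathbb C^N$ consists of the constant vector $N^{-1/2}$, followed by the wavelets $\psi_{l,p}$, $0\le l<n$, $0\le p<2^l$, in order of increasing *scale* $l$. The vector $\psi_{l,p}$ equals $(2^l/N)^{1/2}$ on the first half of the integer interval $[pN2^{-l},(p+1)N2^{-l})$, equals $-(2^l/N)^{1/2}$ on the second half, and vanishes elsewhere.

Let $U=U_{\rm dft}V_{\rm dwt}^{-1}$ be the unitary matrix whose columns are the Fourier transforms

$$\hat f(\omega)=N^{-1/2}\sum_{u=0}^{N-1}f(u)\,\mathrm e^{2\pi\mathrm i\omega u/N},\qquad -N/2<\omega\le N/2,$$

of these vectors. We list the frequencies in the order $0,1,-1,2,-2,\dots$ and identify each row with its frequency. For $0\le k<n$, the positions $2^k+1,\dots,2^{k+1}$ then hold the columns of scale $k$ and the rows of the band

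$$W_k=\{\omega\in\mathbb Z:\ -2^k<\omega\le-2^{k-1}\ \text{ or }\ 2^{k-1}<\omega\le2^k\}.$$

**Definition 3.1** (Levels, sparsity and sampling [2, 13]). *Let $r\ge2$ and $M_0=0$, and let $1\le M_1<\dots<M_r=N$ be powers of two. Level $j$ consists of the $d_j=M_j-M_{j-1}$ positions $M_{j-1}+1,\dots,M_j$.*

*Given integers $0\le s_j\le d_j$, we write $\sigma_{\mathbf s,\mathbf M}(x)$ for the $\ell^1$ distance from $x$ to the vectors having at most $s_j$ nonzero entries in each level $j$.*

*Given integers $1\le m_j\le d_j$, a multilevel sampling scheme $\Omega$ selects a uniformly random set of $m_j$ rows from each level $j$, independently across levels.*

**Theorem 3.2** (Fourier to Haar). *There is a universal constant $C_0$ with the following property. In the setting of Definition 3.1, fix $x\in\mathbb C^N$ and $\epsilon\in(0,\mathrm e^{-1}]$, and suppose that $s_1=M_1\le s_2$. Put*

$$s=s_1+\dots+s_r,\qquad \tilde s_j=\sum_{j'=2}^r2^{-|j-j'|/2}s_{j'},\qquad E=\max_j\frac{d_j}{m_j}.$$

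*Let $A=P_\Omega U$ consist of the rows selected by a multilevel sampling scheme with*

$$m_1=M_1,\qquad m_j\ge\min\Big\{d_j,\ C_0\frac{M_j}{M_{j-1}}\,\tilde s_j\log(\epsilon^{-1})\log N\Big\},\quad j=2,\dots,r. \tag{3.1}$$

*Then, with probability exceeding $1-s\epsilon$, for all $\delta\ge0$ and all $y$ with $\|y-Ax\|_2\le\delta$, every minimiser $z$ of (1.1) satisfies*

$$\|z-x\|_2\le120\,\delta\sqrt{Es}+10\,\sigma_{\mathbf s,\mathbf M}(x). \tag{3.2}$$

**Remark 3.3 (Comparison with the original statement)** The error bound in [13, Theorem 3.2] is

$$C\Big(\delta\sqrt D\,(1+E\sqrt s)+\sigma_{\mathbf s,\mathbf M}(x)\Big),\qquad D=1+\frac{\sqrt{\log_2(6\epsilon^{-1})}}{\log_2(4EN\sqrt s)}.$$

Since $D,E\ge1$, it follows from (3.2) with $C=120$.

The sampling condition there is $m_j\gtrsim\tilde s_j\log(\epsilon^{-1})\log N$ for $j\ge2$. If level $j$ is a single scale, which is the case worked out in [13], then $M_j/M_{j-1}=2$ and this condition gives (3.1). The first level may contain any number of scales at no extra cost. Summing the condition over $j$ and using $\tilde s_j\ge s_j$ gives the total count [13, (3.3)].

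The statement in [13] also permits merging scales in the later levels, without saying how the implied constant depends on this. In (3.1), merging $b$ scales gives the factor $M_j/M_{j-1}=2^b$. With unrestricted merging and an absolute constant, the statement would be false, as the next result shows.

**Proposition 3.4** (The cost of merging scales). *Let $N\ge2^{13}$, $\mathbf M=(2,N)$, $\mathbf s=(2,2^{12})$ and $m_1=2$. There is an $x$ with $\sigma_{\mathbf s,\mathbf M}(x)=0$ that solves (1.1), for $y=Ax$ and $\delta=0$, with probability at most $m_2/(N-2)$.*

For $\epsilon=1/(2s)$, the conclusion of the theorem thus forces $m_2>(N-2)/2$ in this example, although $\tilde s_2\log(\epsilon^{-1})\log N=O(\log N)$. So the factor $M_2/M_1=N/2$ is necessary here, up to a logarithm.

## 4 Open problems and proofs

Two questions are left open by this note.

(i) **Noise.** Can the factor $\sqrt s$ in (3.2) be removed under condition (3.1)?

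(ii) **Interference between levels.** For random signs, the weights $2^{-|j-j'|/2}$ can be improved to $2^{-|j-j'|}$ [1]. Is there an equally short proof of this for arbitrary signs?

### 4.1 Proofs of Lemma 2.2, Theorem 3.2 and Proposition 3.4

*Proof of Lemma 2.2.* Let $\beta=\max_{v\in\mathcal V}|\langle h,v\rangle|$ and $\sigma=\|x_{S^c}\|_1$. The vectors $v/\sqrt s$, $v\in\mathcal V$, form an orthonormal basis of $\mathbb C^S$, so

$$\|h_S\|_2^2=\frac1s\sum_{v\in\mathcal V}|\langle h,v\rangle|^2\le\beta^2 .$$

Since $\langle x,v_0\rangle=\|x_S\|_1$, we also have

$$\|x_S\|_1+\sigma\ge\|z\|_1\ge|\langle z,v_0\rangle|+\|z_{S^c}\|_1\ge\|x_S\|_1-\beta+\|h_{S^c}\|_1-\sigma,$$

that is, $\|h_{S^c}\|_1\le\beta+2\sigma$. Now (2.1) gives $\beta\le\frac12\beta+\frac13(\beta+2\sigma)+\eta$, so $\beta\le4\sigma+6\eta$. Hence $\|h\|_2\le2\beta+2\sigma\le10\sigma+12\eta$. □

For the theorem, let $S$ consist of the positions of $s_j$ entries of $x$ of largest modulus in each level $j$. Then $|S|=s\ge2$ and $\|x_{S^c}\|_1=\sigma_{\mathbf s,\mathbf M}(x)$. Let $b_l$ be the number of wavelets of scale $l$ indexed by $S$, and set

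$$a_k=\sum_{l=0}^{n-1}2^{-|k-l|/2}b_l>0 .$$

The one result we quote is Bernstein's inequality [9, Corollary 7.31]: if $Y_\omega$ are independent real random variables with mean zero, $|Y_\omega|\le B$ and $\sum\mathbb EY_\omega^2\le V$, then

$$\mathbb P\Big(\Big|\sum Y_\omega\Big|\ge\tau\Big)\le2\exp\Big(-\frac{\tau^2}{2V+2B\tau/3}\Big),\qquad\tau>0. \tag{4.1}$$

**Lemma 4.1** (One batch of samples). *Let $L>0$. Let $\chi_\omega$ be independent Bernoulli variables with means $q_\omega$, where $q_0=1$ and $q_\omega\ge\min\{1,L2^{-k}a_k\}$ for $\omega\in W_k$. Put $G=U^*\operatorname{diag}(\chi_\omega/q_\omega)\,U$. Then every fixed $w$ supported on $S$ satisfies*

$$\mathbb P\big(\|w-Gw\|_\infty>\tfrac14\|w\|_\infty\big)\le4N\mathrm e^{-cL},\qquad c=10^{-5}.$$

*Proof.* We may assume $\|w\|_\infty=1$. Let $\omega\in W_k$, so that $2^{k-1}\le|\omega|\le2^k$. The first column of $U$ vanishes at $\omega$. For the other columns, summing a geometric series gives

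$$\hat\psi_{l,p}(\omega)=g_l(\omega)\,\mathrm e^{2\pi\mathrm i\omega p/2^l},\qquad g_l(\omega)=\frac{2^{l/2}}N\,\frac{(1-\mathrm e^{\pi\mathrm i\omega/2^l})^2}{1-\mathrm e^{2\pi\mathrm i\omega/N}}.$$

Since $|\sin(\pi\omega/N)|\ge2|\omega|/N$,

$$|g_l(\omega)|\le\frac{2^{l/2}}{|\omega|}\sin^2\frac{\pi\omega}{2^{l+1}}\le3\min\{2^{l/2-k},2^{k-3l/2}\}\le3\cdot2^{-\max\{k,l\}/2}\,2^{-|k-l|/2}. \tag{4.2}$$

The elements of $W_k$ are distinct modulo $2^k$, hence also modulo $2^{\max\{k,l\}}$. Parseval's identity over a full set of residues for the latter modulus yields

$$\sum_{\omega\in W_k}\Big|\sum_pw_{l,p}\,\mathrm e^{2\pi\mathrm i\omega p/2^l}\Big|^2\le2^{\max\{k,l\}}\,b_l .$$

Adding the contributions of the scales by the triangle inequality, we obtain

$$\max_{\omega\in W_k}|(Uw)_\omega|\le3\cdot2^{-k/2}a_k,\qquad\sum_{\omega\in W_k}|(Uw)_\omega|^2\le9\Big(\sum_l2^{-|k-l|/2}\sqrt{b_l}\Big)^2\le54\,a_k. \tag{4.3}$$

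The last step uses Cauchy–Schwarz and $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$.

The first coordinate of $w-Gw$ is zero because $q_0=1$. Its coordinate $(l,p)$ is the sum of the independent mean-zero variables

$$X_\omega=(1-\chi_\omega/q_\omega)\,\overline{\hat\psi_{l,p}(\omega)}\,(Uw)_\omega .$$

If $q_\omega=1$ then $X_\omega=0$. For any other $\omega\in W_k$, both the modulus and the variance of $1-\chi_\omega/q_\omega$ are at most $1/q_\omega\le2^k/(La_k)$. Thus (4.2) and (4.3) give

$$|X_\omega|\le\frac9L,\qquad\sum_\omega\mathbb E|X_\omega|^2\le\sum_k\frac{2^k}{La_k}\cdot9\cdot2^{-k-|k-l|}\cdot54\,a_k\le\frac{1458}L .$$

Apply (4.1) with $\tau=1/\sqrt{32}$ to the real and imaginary parts, and take a union bound over the coordinates. □

*Proof of Theorem 3.2.* Take $C_0=160/c$. We may assume $s\epsilon\le1$, since otherwise there is nothing to prove.

**Step 1: The batches.** Set

$$T=\lfloor\log_2s\rfloor\ge1,\qquad\alpha_t=\tfrac14\big(2^{-t}+T^{-1}\big),\quad t=1,\dots,T,$$

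so that $\sum_t\alpha_t\le\frac12$. For $\omega$ in level $j$, let $q_{t,\omega}=1$ if $m_j=d_j$, and let $q_{t,\omega}=\alpha_tm_j/d_j$ otherwise. Take independent Bernoulli variables $\chi_{t,\omega}$ with these means, and put

$$G_t=U^*\operatorname{diag}(\chi_{t,\omega}/q_{t,\omega})\,U.$$

We check the hypothesis of Lemma 4.1. Clearly $q_{t,0}=1$. Suppose that $W_k$ lies in a level $j$ with $m_j<d_j$, so that $j\ge2$ and $M_{j-1}\le2^k$. A scale $l$ in level $j'$ satisfies $|k-l|\ge|j-j'|$. Together with $s_1\le s_2$, this gives $a_k\le2^{-(j-1)/2}s_1+\tilde s_j\le2\tilde s_j$. Moreover $T\le2\min\{\log N,\log\epsilon^{-1}\}$, because $s\le\min\{N,\epsilon^{-1}\}$. For $\omega\in W_k$, condition (3.1) therefore yields

$$q_{t,\omega}\ge\frac{m_j}{4TM_j}\ge\frac{C_0\log(\epsilon^{-1})\log N}{8T}\,2^{-k}a_k\ge\frac{C_0}{32}\log(N/\epsilon)\,2^{-k}a_k .$$

So Lemma 4.1 applies to each $G_t$ with $cL=5\log(N/\epsilon)$.

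Let $\mathcal V$ be a sign basis for $x$ and $S$. For each $v\in\mathcal V$ define

$$w_0=v,\qquad w_t=(w_{t-1}-G_tw_{t-1})_S .$$

The vector $w_{t-1}$ is independent of $G_t$. By the lemma and a union bound, the event

$$\|w_{t-1}-G_tw_{t-1}\|_\infty\le\tfrac14\|w_{t-1}\|_\infty\qquad\text{for all }v\in\mathcal V,\ 1\le t\le T \tag{4.4}$$

fails with probability at most $4NsT(\epsilon/N)^5<s\epsilon/N$.

**Step 2: Exact sample sizes.** Let $\Gamma=\{\omega:\chi_{t,\omega}=1\text{ for some }t\}$, and let $F$ be the event that $\Gamma$ has at most $m_j$ elements in every level $j$. If $m_j<d_j$, the expected number of elements in level $j$ is at most $m_j/2$. Markov's inequality and independence of the levels give $\mathbb P(F)\ge2^{-(r-1)}\ge1/N$. Conditionally on $F$, the event (4.4) thus has probability exceeding $1-s\epsilon$.

Under this conditional law, enlarge $\Gamma$ to a set $\Omega$ by adding uniformly random unused rows until each level $j$ has exactly $m_j$. The law of $\Omega$ is invariant under all permutations that preserve each level. These permutations act transitively on the possible values of $\Omega$, so $\Omega$ is a multilevel sampling scheme. It remains to deduce (3.2) from (4.4) and $\Gamma\subseteq\Omega$.

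**Step 3: The error.** Let $z$ be a minimiser and $h=z-x$. Since $x$ is feasible, $\|z\|_1\le\|x\|_1$ and $\|Ah\|_2\le2\delta$. Fix $v\in\mathcal V$. The recursion telescopes to

$$v=w_T+\xi+\sum_{t=1}^TG_tw_{t-1},\qquad\xi=\sum_{t=1}^T(w_{t-1}-G_tw_{t-1})_{S^c}. \tag{4.5}$$

By (4.4) we have $\|w_t\|_\infty\le4^{-t}$, and therefore

$$\|w_T\|_2\le\sqrt s\,4^{-T}\le\tfrac12,\qquad\|\xi\|_\infty\le\sum_{t\ge1}4^{-t}=\tfrac13 .$$

The weights $\chi_{t,\omega}/q_{t,\omega}$ vanish outside $\Omega$ and are at most $2^{t+2}E$. This and (4.4) give

$$\langle G_th,h\rangle\le2^{t+4}E\delta^2,\qquad\langle G_tw_{t-1},w_{t-1}\rangle\le\|G_tw_{t-1}\|_\infty\|w_{t-1}\|_1\le\tfrac54\,s\,16^{1-t}.$$

As $G_t$ is positive semidefinite, Cauchy–Schwarz yields

$$\sum_{t=1}^T|\langle h,G_tw_{t-1}\rangle|\le\delta\sqrt{40Es}\,\sum_{t\ge1}8^{(1-t)/2}\le10\,\delta\sqrt{Es}.$$

Now take the inner product of (4.5) with $h$. Since $w_T$ is supported on $S$ and $\xi$ on $S^c$, we obtain (2.1) with $\eta=10\,\delta\sqrt{Es}$. Lemma 2.2 gives (3.2). □

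*Proof of Proposition 3.4.* Let $h$ be the unit vector for which $Uh$ is the indicator of the frequency $2\in W_1$. Let $x$ agree with $h$ in the first $2^{12}$ positions and vanish elsewhere. Then $\sigma_{\mathbf s,\mathbf M}(x)=0$. The estimate (4.2) with $k=1$ gives

$$\|x-h\|_1\le\sum_{l\ge12}2^l\cdot6\cdot2^{-3l/2}<\tfrac12 .$$

Since $\|h\|_1\ge\|h\|_2=1$, it follows that $\|x\|_1>\frac12>\|x-h\|_1$. If the frequency $2$ is not sampled, then $A(x-h)=Ax$, so $x$ is not a minimiser. That frequency lies in the second level and is sampled with probability $m_2/(N-2)$. □

## References

[1] B. Adcock, C. Boyer, and S. Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. *arXiv:1806.03789*, 2018.

[2] B. Adcock, A. C. Hansen, C. Poon, and B. Roman. Breaking the coherence barrier: A new theory for compressed sensing. *Forum Math. Sigma*, 5:e4, 2017.

[3] B. Adcock, A. C. Hansen, and B. Roman. A note on compressed sensing of structured sparse wavelet coefficients from subsampled Fourier measurements. *arXiv:1403.6541*, 2014.

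[4] C. Boyer, J. Bigot, and P. Weiss. Compressed sensing with structured sparsity and structured acquisition. *arXiv:1505.01619*, 2015.

[5] E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, 57(11):7235–7254, 2011.

[6] E. J. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory*, 52(2):489–509, 2006.

[7] I. Y. Chun and B. Adcock. Compressed sensing and parallel acquisition. *arXiv:1601.06214*, 2016.

[8] C. Fernandez-Granda. Support detection in super-resolution. In *Proc. 10th Intl. Conf. on Sampling Theory and Applications*, 2013.

[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57(3):1548–1566, 2011.

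[11] F. Krahmer and R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.*, 23(2):612–622, 2014.

[12] C. Li and B. Adcock. Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class. *arXiv:1601.01988*, 2016.

[13] B. Roman, A. Bastounis, B. Adcock, and A. C. Hansen. On fundamentals of models and sampling in compressed sensing. Preprint.
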